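# Solving monotone piecewise affine nested variational inequalities of any depth in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chains of $k$ variational inequalities in $\mathbb R^n$, the first posed on a polytope and each of the others on the solution set of its predecessor. The maps are continuous, piecewise affine and merely monotone. They are accessed only through their values, and the polytope only through linear minimization. Given a bound $\varphi$ on the bit size of the rational coefficients of the pieces and of the constraints, we compute an exact solution deterministically in time polynomial in $n$, $k$ and $\varphi$, however many pieces there are. We also find the necessary and sufficient condition under which nonincreasing Tikhonov weights give convergence on all such problems. It forces the ratio of the weights to be doubly exponential in $k$. If $\varphi$ is unrestricted, every deterministic method needs exponentially many evaluations in $k$, even when the Lipschitz and error bound constants are absolute.

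## 1 Introduction

In a nested variational inequality, one equilibrium condition selects among the solutions of another. Models of this kind arise in power control [9] and in multi-portfolio selection [15]. When several criteria are ranked by priority, the selection is repeated, and one obtains a chain of variational inequalities (VIs) [2,19,23].

Most of the literature deals with two levels and with Tikhonov methods, which solve a weighted sum of the levels. The schemes in [9,14] need a monotone plus upper-level map. Lampariello, Priori and Sagratella [16] showed that monotonicity is enough, and bounded the work needed to make the gaps of both levels small. Faster rates have followed [4,7,21]. Small gaps, however, do not place a point near a solution. Without further structure, zero-respecting first-order methods cannot even approximate the optimal value of a smooth convex two-level problem in a bounded number of steps [26].

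Polynomial-time methods are known for a single level. They are exact for monotone linear complementarity problems [13] and approximate for general monotone maps [1,18]. For piecewise affine data and a *fixed* number of levels, exact polynomial-time algorithms follow by applying standard polyhedral tools [5,11] recursively. The resulting bounds are at least exponential in the depth. In multilevel linear programming, where lower levels depend parametrically on upper ones, depth is a real obstacle: the problem climbs the polynomial hierarchy [12,25].

We prove that depth is no obstacle for monotone piecewise affine VIs on a polytope. An exact solution can be found in time polynomial in the dimension, the depth and the bit size of the coefficients. Neither the pieces nor the constraints have to be listed. To our knowledge, polynomial dependence on the depth was not known even for explicitly given monotone affine maps.

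The Tikhonov principle of [16] is an ingredient of the proof. We extend it to any depth, with a sharp condition on the weights, and use it to bound the size of the solutions. The weights are too large for a polynomial-time computation, so the algorithm rests on a different idea.

## 2 Problem definition and motivation

For a convex set $S$ and a map $F$, let
$$
\mathrm{SOL}(F,S)\triangleq\{x\in S:\ F(x)^\top(y-x)\ge0\ \ \forall y\in S\}.
$$
Given $Y\subseteq\mathbb R^n$ and $F_1,\dots,F_k:Y\to\mathbb R^n$, the nested VI of depth $k$ asks for a point of $S_k$, where
$$
S_0\triangleq Y,\qquad S_j\triangleq\mathrm{SOL}(F_j,S_{j-1}),\quad j=1,\dots,k. \tag{1}
$$
The problem in [16] has $k=2$. We work under the following conditions, in which $\varphi$ is a positive integer.

- **(A1)** Each $F_j$ is continuous and monotone on $Y$.
- **(A2)** For each $j$, the set $Y$ is a finite union of polytopes, called pieces, defined by inequalities with integer coefficients of absolute value at most $2^\varphi$. On each piece, $F_j(x)=(Qx+q)/\delta$, where $\delta>0$ and the entries of $Q$ and $q$ are integers of absolute value at most $2^\varphi$.
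- **(A3)** The set $Y=\{x:Bx\le b\}$ is nonempty and bounded, and the entries of $B$ and $b$ are integers of absolute value at most $2^\varphi$.

An algorithm is given $n$, $k$ and $\varphi$. It may evaluate any $F_j$ at a rational point of $Y$, and ask for a vertex of $Y$ that minimizes a rational linear function. Its running time counts these calls and all other bit operations. We call a quantity *polynomial* if it is bounded by a fixed polynomial in $n$, $k$ and $\varphi$.

The numbers of pieces and of constraints may be exponential. Thus the model covers monotone games with quadratic costs and linear constraints, but also monotone maps computed by circuits with affine and maximum gates, and combinatorial polytopes with a linear minimization routine.

Each $F_j$ is Lipschitz continuous with constant $L\triangleq n2^\varphi$. By Lemma 1 in the Appendix, each $S_j$ is a nonempty polytope, and there is $\kappa>0$ such that
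$$
\mathrm{dist}(p,S_j)\le\kappa\,\|p-P_{S_{j-1}}(p-F_j(p))\|\qquad\forall p\in S_{j-1},\quad j=1,\dots,k. \tag{2}
$$
Here $P_S$ is the Euclidean projection onto $S$.

The difficulty of (1) comes from the maps that [16] added to the theory, namely those that are not monotone plus. Take the rotation $F_1(u,z)=(z,-u)$ on $Y=[0,1]\times[-1,1]$. Then $S_1=\{0\}\times[0,1]$, which is half of an edge. The new inequality $z\ge0$ is the sign condition on the multiplier of $u\ge0$.

In general, $S_j$ depends both on $S_{j-1}$ and on its normal cones, so the previous level is used twice. Repeated KKT reformulations double the size of the system at each level. Recursive use of the ellipsoid method multiplies the cost by a polynomial at each level. It is not even evident that $S_k$ contains a point with polynomially many digits.

Under (A1)–(A3), our contributions are the following.

- We compute a vertex of $S_k$ in polynomial time. We can also minimize linear functions over $S_k$ and separate points from it in polynomial time (Theorem 2).
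- We characterize the nonincreasing Tikhonov weights that lead to $S_k$ on every instance (Theorem 1 and Proposition 4).
- We show that, for deterministic methods, $\varphi$ cannot be replaced by the Lipschitz and error bound constants (Proposition 5).

## 3 A face-splitting algorithm

For a polyhedral cone $K$, let $K^*\triangleq\{\lambda:\lambda^\top s\ge0\ \forall s\in K\}$. Cones may contain lines, and faces are nonempty. Put
$$
\widehat S_j\triangleq\{t(x,1):\ t\ge0,\ x\in S_j\},\qquad X_j\triangleq\operatorname{span}\widehat S_j.
$$
Choose a vertex $a_j$ of $S_j$, and write the affine hull of $S_j$ as $a_j+W_j$, with $W_j$ a subspace. For $j\ge1$, define
$$
\Gamma_j\triangleq\{(x,w):\ x\in a_j+W_j,\ \ w\in W_j^\perp,\ \ x\in\mathrm{SOL}(F_j-w,Y)\}.
$$
Let $K_j\subseteq\mathbb R^{2n+2}$ be the closed conic hull of the points $(x,1,w,-w^\top a_j)$ with $(x,w)\in\Gamma_j$, and let $K_0\triangleq\widehat S_0$.

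The VI in the definition of $\Gamma_j$ is posed on $Y$. Once $a_j$ and $W_j$ are known, $K_j$ therefore makes no reference to the other levels.

**Proposition 1.** *Under (A1)–(A3), for $j\ge1$ the set $\Gamma_j$ is a nonempty polyhedron, and*
$$
\widehat S_j=\{\xi:\ \exists\,\omega\ \text{ with }\ (\xi,\omega)\in K_j,\ \ \xi\in\widehat S_{j-1}\cap X_j,\ \ \omega\in\widehat S_{j-1}^{\,*}\cap X_j^\perp\}. \tag{3}
$$

*Proof.* For $x,x'\in S_j$, monotonicity gives
$$
0\le F_j(x)^\top(x'-x)\le F_j(x')^\top(x'-x)\le0.
$$
Hence $F_j(x)\in W_j^\perp$, and $(x,F_j(x))\in\Gamma_j$ for all $x\in S_j$.

If $x\in Y\cap(a_j+W_j)$ and $w\in W_j^\perp$, then $w^\top x=w^\top a_j$. By Minty's lemma, such a pair belongs to $\Gamma_j$ if and only if
$$
F_j(y)^\top(y-x)-w^\top(y-a_j)\ge0\qquad\forall y\in Y. \tag{4}
$$
These inequalities are linear in $(x,w)$, so $\Gamma_j$ is closed and convex.

By the KKT conditions and Carathéodory's theorem, $\Gamma_j$ is also the union of the projections onto $(x,w)$ of the polyhedra
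$$
x\in\Omega\cap(a_j+W_j),\quad B_Ix=b_I,\quad w=F_j(x)+B_I^\top\lambda\in W_j^\perp,\quad\lambda\ge0. \tag{5}
$$
Here $\Omega$ ranges over the pieces of $F_j$, and $I$ over the sets of at most $n$ rows of $B$. Collect finitely many generating points and directions of each nonempty projection. Being closed and convex, $\Gamma_j$ equals the convex hull of these points plus the cone of these directions. Thus $\Gamma_j$ and $K_j$ are polyhedral. Moreover, the elements of $K_j$ with $(n+1)$th coordinate equal to one are exactly the points used to define it.

Both sides of (3) are cones inside $\widehat S_{j-1}$ that contain the origin, so we only need to consider $\xi=(x,1)$. If $x\in S_j$, then $\omega=(F_j(x),-F_j(x)^\top x)$ has the required properties. Conversely, let $\xi$ belong to the right-hand side. Then $x\in S_{j-1}$, and $\omega=(w,-w^\top x)$ with $(x,w)\in\Gamma_j$. For every $y\in S_{j-1}$,
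$$
F_j(x)^\top(y-x)\ge w^\top(y-x)=\omega^\top(y,1)\ge0.
$$
Therefore $x\in S_j$. ∎

Formula (3) uses the previous level twice, but on orthogonal subspaces. We show that the two uses can share one description.

A *lift* $(V;C_1,\dots,C_p)$ of a cone $\widehat S\subseteq\mathbb R^{n+1}$ consists of a subspace $V$ and polyhedral cones $C_i$, called its factors, such that
$$
\widehat S=\{\xi:\ (\xi,s)\in V\text{ for some }s\in C\},\qquad C\triangleq C_1\times\dots\times C_p.
$$
This is the usual notion of a cone lift [10]. For a face $E_i$ of $C_i$, let $E_i^\triangle\triangleq C_i^*\cap E_i^\perp$ be the conjugate face. The passage to a smallest face below is familiar from facial reduction [3].

**Proposition 2.** *Let $(V;C_1,\dots,C_p)$ be a lift of $\widehat S$, and let $X\subseteq\mathbb R^{n+1}$ be a subspace. Let $E=E_1\times\dots\times E_p$ be the smallest face of $C$ that contains*
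$$
\{s\in C:\ (\xi,s)\in V\text{ for some }\xi\in X\}.
$$
*Put $E^\triangle\triangleq E_1^\triangle\times\dots\times E_p^\triangle$ and $R\triangleq X\times\operatorname{span}E$. Then*
$$
\begin{aligned}
\widehat S\cap X&=\{\xi:\ (\xi,s)\in V\cap R\text{ for some }s\in E\},\\
\widehat S^{\,*}\cap X^\perp&=\{\omega:\ (\omega,-\lambda)\in(V+R)^\perp\text{ for some }\lambda\in E^\triangle\}.
\end{aligned}
$$

*Proof.* The first identity follows from the definition of $E$.

By Farkas' lemma, $\omega\in\widehat S^{\,*}$ if and only if $(\omega,-\lambda)\in V^\perp$ for some $\lambda\in C^*$. Suppose in addition that $\omega\in X^\perp$. Then $\lambda^\top s=\omega^\top\xi=0$ whenever $(\xi,s)\in V$ and $\xi\in X$. The face $C\cap\lambda^\perp$ therefore contains $E$. Hence $\lambda\in E^\triangle$ and $(\omega,-\lambda)\in V^\perp\cap R^\perp=(V+R)^\perp$. The opposite inclusion holds because $E^\triangle\subseteq C^*$ and $R^\perp=X^\perp\times E^\perp$. ∎

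Proposition 2 replaces each factor by two. The next definition describes all the cones that repeated splitting can produce.

A *minor* of a polyhedral cone $K$ is a cone $A'+\operatorname{span}A$, where $A\subseteq A'$ are both faces of $K$ or both faces of $K^*$. Its *rank* is $\dim A'-\dim A$. A minor of rank zero is a subspace. The cone $K$ is a minor of itself, with $A$ its lineality space.

A minor equals $(K\cap U')+U$ or $(K^*\cap U')+U$, where $U=\operatorname{span}A$ and $U'=\operatorname{span}A'$. We store it by recording $U$, $U'$ and which cone is meant. By Lemma 2, splitting a minor of $K$ gives two minors of the same $K$, whose ranks add up to the original rank.

---

**Algorithm 1: Face-Splitting Algorithm (FSA)**

**Data:** $n$, $k$, $\varphi$, and the lift of $\widehat S_0$ with the single factor $K_0$ and $V=\{(\xi,s):\xi=s\}$.

**for** $j=1,\dots,k$ **do**

**(S.1)** Using $F_j$ and the current lift $(V;C_1,\dots,C_p)$ of $\widehat S_{j-1}$, compute $a_j$ and $W_j$.

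**(S.2)** Compute the faces $E_i$ and the subspace $R$ of Proposition 2 for $X=X_j$.

**(S.3)** Take $K_j,E_1,\dots,E_p,E_1^\triangle,\dots,E_p^\triangle$ as the new factors, and set
$$
V\leftarrow\{(\xi,(\xi,\omega),s,\lambda):\ (\xi,s)\in V\cap R,\ \ (\omega,-\lambda)\in(V+R)^\perp\}.
$$

**(S.4)** Delete the factors of rank zero and project their coordinates out of $V$. Store every subspace by its basis in reduced row echelon form.

**end**

**return** $a_k$ and the current lift.

---

By Propositions 1 and 2, step (S.3) produces a lift of $\widehat S_j$. Step (S.4) preserves this property. Indeed, $K_j$ is not a subspace, so it is not deleted. A deleted factor equals $\operatorname{span}E_i$ or $E_i^\perp$ by Lemma 2, and membership in it is already enforced by $R$ or $R^\perp$.

At all times, every factor is a minor of one of $K_0,\dots,K_k$. It can thus be accessed directly from $Y$ and at most one map, no matter how often it has been split. This is what removes the recursion.

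## 4 Main convergence and complexity properties

We begin with Tikhonov regularization at depth $k\ge2$. For weights $\eta_1\ge\dots\ge\eta_k=1$ and $\varepsilon\ge0$, consider the subproblem
$$
x\in Y,\qquad\sum_{j=1}^k\eta_jF_j(x)^\top(y-x)\ge-\varepsilon\quad\forall y\in Y. \tag{6}
$$

**Theorem 1.** *Under (A1)–(A3), there is a constant $c$, depending only on $Y,F_1,\dots,F_k$, with the following property. If $\theta\in(0,1]$, $\varepsilon\le\theta$ and*
$$
\eta_{j+1}^2\le\theta\,\eta_j,\qquad j=1,\dots,k-1, \tag{7}
$$
*then every solution $x$ of (6) satisfies $\mathrm{dist}(x,S_k)\le c\sqrt\theta$.*

*Proof.* Let $H$ bound all $\|F_j\|$ on $Y$, and let $D$ be the diameter of $Y$. Put $x_j\triangleq P_{S_j}(x)$, $\rho_j\triangleq\|x-x_j\|$ and $\eta_{k+1}\triangleq0$. The value of $c$ may change from line to line.

Let $y\in S_{j-1}$ and $1\le i<j$. Since $y\in S_i$ and $x_{i-1}\in S_{i-1}$,
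$$
F_i(x)^\top(y-x)\le F_i(y)^\top(y-x)\le F_i(y)^\top(x_{i-1}-x)\le H\rho_{i-1}.
$$
Substituting this in (6), and bounding the terms with $i>j$ by the Cauchy–Schwarz inequality, we obtain
$$
\eta_jF_j(x)^\top(x-y)\le\varepsilon+H\sum_{i<j}\eta_i\rho_{i-1}+kH\eta_{j+1}\|x-y\|\qquad\forall y\in S_{j-1}. \tag{8}
$$
This is the multilevel counterpart of [16, Proposition 1].

We claim that $\eta_i\rho_{i-1}\le c\theta$ for $i=1,\dots,k$. The claim holds for $i=1$, since $\rho_0=0$. Assume it for all $i\le j$, and set
$$
p\triangleq x_{j-1},\qquad y\triangleq P_{S_{j-1}}(p-F_j(p)),\qquad r\triangleq\|p-y\|.
$$
The projection inequality and Lipschitz continuity give
$$
r^2\le F_j(p)^\top(p-y)\le F_j(x)^\top(x-y)+(H+LD)\rho_{j-1}.
$$
Also, $\|x-y\|\le\rho_{j-1}+r$ and $\eta_{j+1}\le\eta_j$. Hence (8) and the induction hypothesis yield
$$
\eta_jr^2\le c\,(\theta+\eta_{j+1}r). \tag{9}
$$

If $j<k$, multiply (9) by $\eta_{j+1}^2/\eta_j$ and use (7). This gives $(\eta_{j+1}r)^2\le c\theta(\theta+\eta_{j+1}r)$, so $\eta_{j+1}r\le c\theta$. By (2) we have $\rho_j\le\rho_{j-1}+\kappa r$, and the claim follows for $i=j+1$.

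For $j=k$, inequality (9) reads $r^2\le c\theta$. Thus $\rho_k\le\rho_{k-1}+\kappa r\le c\sqrt\theta$. ∎

The weights in (7) can be taken as powers of one parameter, with exponents of order $2^k$. In Cramer's rule these exponents affect the degrees of the polynomials, but not the bound on their coefficients. This leads to a size estimate that does not compound from level to level.

We use the *height* $h(V)$ of a rational subspace and the *facet complexity* of a rational polyhedron. Both measure encoding length, and they are recalled in Lemmas 3 and 4.

**Proposition 3.** *Under (A1)–(A3), the following hold for $j=0,\dots,k$.*

1. *The vertices of $S_j$ are rational and have polynomial encoding length.*
2. *The sets $S_j$, $\Gamma_j$ (for $j\ge1$), $K_j$, $K_j^*$ and all minors of $K_j$ have polynomial facet complexity.*
3. *There is a polynomial bound $h_0$ on the heights of $X_j$ and of the spans of all faces of $K_j$ and $K_j^*$.*

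*Proof.* By Cramer's rule, part 1 holds for $j=0$, and $\|x\|_\infty\le n!\,2^{n\varphi}$ on $Y$.

Let $j\ge1$, and let $v$ be a vertex of $S_j$. Choose an integer vector $g$ such that $v$ is the only minimizer of $g^\top x$ on $S_j$. We need no bound on $g$. The nested problem with the maps $F_1,\dots,F_j$ followed by the constant map $g$ has the unique solution $v$. For $t\ge1$, put
$$
\Phi_t\triangleq\sum_{i=1}^jt^{e_i}F_i+g,\qquad e_i\triangleq2^{j+1-i}-1.
$$
These weights satisfy (7) with $\theta=1/t$. By Theorem 1, any choice of $x_t\in\mathrm{SOL}(\Phi_t,Y)$ converges to $v$ as $t\to\infty$.

We choose $x_t$ as follows. Start from any solution, and pick pieces $\Omega_1,\dots,\Omega_j$ of $F_1,\dots,F_j$ that contain it. Let $\delta$ be the product of their denominators. By the KKT conditions and Carathéodory's theorem, there are linearly independent rows $B_I$ for which the system
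$$
x\in\Omega_1\cap\dots\cap\Omega_j,\quad B_Ix=b_I,\quad\delta\,\Phi_t(x)+B_I^\top\lambda=0,\quad\lambda\ge0
$$
is feasible. It defines a polytope, all of whose points have $x\in\mathrm{SOL}(\Phi_t,Y)$. Let $(x_t,\lambda_t)$ be a vertex.

This vertex solves a nonsingular square subsystem of order at most $2n$, with matrix $M(t)$. The entries of $M(t)$ and of the right-hand side are integer polynomials in $t$. The vector $g$ occurs only in the right-hand side. In each entry of $M(t)$, the absolute values of the coefficients sum to at most $k2^{k\varphi}$. Consequently, the coefficients of $\det M(t)$ are integers of absolute value at most
$$
\Delta\triangleq(2n)!\,(k2^{k\varphi})^{2n}.
$$

Only finitely many such polynomial systems can occur, so one of them occurs along a sequence $t\to\infty$. Along it, $x_t=N(t)/\det M(t)$, where $N$ is a fixed vector of integer polynomials. Since $x_t\to v$, the degree of $N$ is at most that of $\det M$. Therefore $v$ is an integer vector divided by the leading coefficient of $\det M$. This denominator is at most $\Delta$ in absolute value, and $v\in Y$. Part 1 follows.

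By part 1 and Lemma 4(a), $S_j$ and the polyhedra (5) have polynomial facet complexity. The latter, and hence their projections, are generated by points and directions of polynomial length. By the proof of Proposition 1, so are $\Gamma_j$ and $K_j$. The same holds for $K_0$ by part 1. It also holds for $K_j^*$, which is generated by the inner normals of a system describing $K_j$.

A face of a cone is generated by the generators that it contains. A minor $A'+\operatorname{span}A$ is generated by those in $A'$ and the negatives of those in $A$. Parts 2 and 3 now follow from Lemmas 4(a) and 3(d). ∎

We can now state the main result.

**Theorem 2.** *Under (A1)–(A3), FSA can be implemented as a deterministic algorithm that returns a vertex of $S_k$ in time polynomial in $n$, $k$ and $\varphi$. From its output and the same oracles, one can minimize any rational linear function over $S_k$ exactly. One can also decide whether a rational point lies in $S_k$, and separate it from $S_k$ if it does not. Both tasks take time polynomial in $n$, $k$, $\varphi$ and the length of the query.*

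*Proof.* Correctness was shown in Section 3. We bound the size of the lifts, then the cost of accessing them, and then the cost of an iteration.

*Size of the lifts.* By Lemma 2, splitting preserves the sum of the ranks. The cone $K_0$ has rank at most $n+1$, and each $K_j$ has rank at most $2n+2$. After (S.4) every factor has positive rank, so
$$
p\le\bar p\triangleq(2k+1)(n+1).
$$
Each factor lies in a space of dimension at most $2n+2$. Thus $V$ lies in a space of polynomial dimension.

The span of each $E_i$ is the span of a face of some $K_l$ or $K_l^*$. Proposition 3 and Lemma 3(a) give $h(R)\le(\bar p+1)h_0$. Up to signs and the order of the coordinates, the subspace in (S.3) is $(V\cap R)\times(V+R)^\perp$ with the block $\xi$ repeated. Let $V^+$ be the subspace after (S.4). By Lemma 3(a)–(c),
$$
\begin{aligned}
h(V^+)&\le h(V\cap R)+h(V+R)+\tfrac{n+1}2\\
&\le h(V)+h(R)+\tfrac{n+1}2\\
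&\le h(V)+(\bar p+1)h_0+\tfrac{n+1}2 .
\end{aligned} \tag{10}
$$
Although $V$ is used twice, its height enters (10) with coefficient one. It therefore stays polynomial over all $k$ iterations. By Lemma 3(d), so does the length of all stored data.

*Access to the lifts.* Suppose that $j$ iterations have been completed. We construct the procedures below in order. In each case, Lemma 4(b) turns separation into optimization and conversely. The required bounds on facet complexity come from Proposition 3 and from the bound on $h(V)$.

(O1) Optimization over $Y$ is given.

(O2) To separate $(x,w)$ from $\Gamma_l$, with $1\le l\le j$, first test $x\in Y$, $x\in a_l+W_l$ and $w\in W_l^\perp$. A failed test gives a separating inequality. Otherwise apply Lemma 5 to $F_l-w$ on $Y$. It either confirms membership or returns a point $y$ for which (4) is violated.

(O3) A vector belongs to $K_l^*$ if and only if the corresponding affine function is nonnegative on $\Gamma_l$, or on $Y$ when $l=0$. Minimizing this function either confirms membership or yields an element of $K_l$ that separates the vector from $K_l^*$. In the same way, optimization over $K_l^*$ gives separation for $K_l=K_l^{**}$.

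(O4) Consider a stored minor $(K\cap U')+U$, where $K$ is $K_l$ or $K_l^*$. Separation for $K\cap U'$ follows from (O3). A linear function that is not orthogonal to $U$ is unbounded on the minor along a direction in $U$. Any other linear function is minimized by minimizing it over $K\cap U'$.

(O5) For a subspace $X$ of polynomial height, separation for $V\cap(X\times C)$ is done by testing the linear equations and then each factor. Taking $X=\mathbb R^{n+1}$ and adding the equation $\xi_{n+1}=1$ gives a polyhedron that projects onto $S_j$. We can therefore optimize over $S_j$.

(O6) If $j<k$, we separate $x$ from $S_{j+1}$ by first testing $x\in S_j$ with (O5). If this holds, apply Lemma 5 to $F_{j+1}$ on $S_j$. Either $x\in S_{j+1}$, or we obtain $y\in S_j$ with $F_{j+1}(y)^\top(y-x)<0$. By monotonicity, $F_{j+1}(y)^\top(y-x')\ge0$ for all $x'\in S_{j+1}$, so this inequality separates $x$.

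Each procedure uses only stored data, values of the maps, and procedures earlier in the list. In particular, (O2) uses the stored $a_l$ and $W_l$ and never calls (O5) or (O6). Applications of Lemma 4 are thus nested to a depth bounded by an absolute constant. Hence one polynomial in $n$, $k$, $\varphi$ and the length of the query bounds the cost of all these procedures, for every $j$.

*Cost of iteration $j$.* Step (S.1) is Lemma 4(c) applied with (O6). To record $K_j$ as a minor, we compute the affine hulls of $K_j$ and of $K_j\cap(-K_j)$ with (O3). The cone $K_0$ is recorded in the same way.

For (S.2), use (O5) to find a relative interior point $(\xi,s)$ of $V\cap(X_j\times C)$. Then $E_i$ is the smallest face of $C_i$ containing $s_i$. Its span is the affine hull of
$$
\{u:\ s_i+u\in C_i,\ \ s_i-u\in C_i\},
$$
which we compute with (O4). Lemma 2 gives the stored forms of $E_i$ and $E_i^\triangle$. Steps (S.3) and (S.4) are Gaussian eliminations on data of polynomial length.

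This proves the time bound. The remaining claims are (O5) for $j=k$. ∎

Theorem 2 also allows one further level with a nonlinear map. Any single-level method that accesses its feasible set by separation or linear minimization can be run directly on $S_k$.

For explicit affine data, the whole hierarchy reduces to one linear system with no more sign constraints than $Y$ has inequalities.

**Corollary 1.** *Let $Y=\{x:Bx\le b\}$ be a nonempty polytope given by $m$ rational inequalities. Let $F_j(x)=Q_jx+q_j$, $j=1,\dots,k$, be explicitly given rational maps that are monotone on $Y$. In time polynomial in the input length, one can compute a rational subspace $V$ and $p\le m$ such that*
$$
S_k=\{x:\ (x,1,s)\in V\text{ for some }s\in\mathbb R^p_+\}.
$$

*Proof.* The claim is trivial if $Y$ is a point. Otherwise $\widehat S_0=\{(x,t):tb-Bx\ge0\}$, and we start FSA from this lift, which has $m$ factors $\mathbb R_+$.

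Identity (3) remains true if $K_j$ is replaced by the subspace $\{(x,t,w,\sigma):w=Q_jx+tq_j\}$. Indeed, $\xi=(x,1)\in X_j$ and $\omega\in X_j^\perp$ then force $\omega=(F_j(x),-F_j(x)^\top x)$. In (S.3), impose the equations of this subspace on $V$ and project out the block $(\xi,\omega)$, instead of adding a factor. By Lemma 3, this adds a polynomial term to (10).

The sum of the ranks stays equal to $m$, and the only minor of $\mathbb R_+$ with positive rank is $\mathbb R_+$. The rest of the proof of Theorem 2 is unchanged. ∎

Generalized VIs, whose maps are set-valued, are proposed for future study in [16]. In the piecewise affine case they reduce to Theorem 2 through Minty's parametrization [17].

**Corollary 2.** *Let $Y$ satisfy (A3), and put $Z\triangleq[-2^\varphi,2^\varphi]^n$. Let $T_1,\dots,T_k$ be maximal monotone operators on $\mathbb R^n$ with $\emptyset\ne x+T_j(x)\subseteq Z$ for all $x\in Y$. Suppose that the resolvents $J_j\triangleq(I+T_j)^{-1}$ satisfy (A2) on $Z$ and can be evaluated there. Define $S_0\triangleq Y$ and*
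$$
S_j\triangleq\{x\in S_{j-1}:\ \exists\,w\in T_j(x)\text{ with }w^\top(y-x)\ge0\ \ \forall y\in S_{j-1}\}.
$$
*Then a point of $S_k$ can be computed exactly in time polynomial in $n$, $k$ and $\varphi$.*

*Proof.* Let $\Psi_j(x,z)\triangleq(x+z-2J_j(z),\ J_j(z)-x)$. Write $dx$, $dz$ and $dJ$ for the differences of $x$, $z$ and $J_j(z)$ between two points. Resolvents satisfy $dz^\top dJ\ge\|dJ\|^2$, so
$$
dx^\top(dx+dz-2\,dJ)+dz^\top(dJ-dx)\ge\|dx-dJ\|^2.
$$
Thus $\Psi_j$ is monotone.

Let $(x,z)\in\mathrm{SOL}(\Psi_j,S_{j-1}\times Z)$, and take $z_0\in x+T_j(x)$, so that $J_j(z_0)=x$. Testing with $(x,z_0)$ gives
$$
0\ge(J_j(z)-x)^\top(z-z_0)\ge\|J_j(z)-x\|^2.
$$
Hence $w=z-x\in T_j(x)$ and $\Psi_j(x,z)=(w,0)$, which shows that $x\in S_j$. Conversely, any $x\in S_j$ with its vector $w$ gives the solution $(x,x+w)$.

Now apply Theorem 2 on $Y\times Z^k$, with $\Psi_j$ acting on the blocks $(x,z_j)$ and zero on the others. By induction, the $j$th solution set leaves $z_{j+1},\dots,z_k$ free and projects onto $S_j$. ∎

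## 5 Examples and lower bounds

The first example shows that condition (7) is sharp. Let $k\ge2$ and $Y=[-1,1]^{2(k-1)}$, with blocks of variables $(u_j,z_j)$, $j=1,\dots,k-1$. Start from zero maps. In block $j$, add
$$
(u_j,0)\ \text{ to }F_j,\qquad(-z_j,u_j)\ \text{ to }F_{j+1},\qquad(0,z_j-1)\ \text{ to }F_k. \tag{11}
$$
All the maps are affine and monotone, with coefficients in $\{0,\pm1\}$.

**Proposition 4.** *Consider a sequence of weights $\eta_1\ge\dots\ge\eta_k=1$, and take $\varepsilon=0$ in (6). The distance of the solutions of (6) from $S_k$ tends to zero for every problem of depth $k$ satisfying (A1)–(A3) if and only if*
$$
\eta_{j+1}^2/\eta_j\to0,\qquad j=1,\dots,k-1.
$$
*On problem (11), a distance of at most $1/3$ requires $\eta_1\ge2^{2^{k-1}-1}$.*

*Proof.* Sufficiency is Theorem 1.

Problem (11) separates into blocks. In block $j$, level $j$ sets $u_j=0$. The rotation is orthogonal to the remaining segment, and level $k$ sets $z_j=1$.

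In the same block, the weighted map is
$$
(\eta_ju_j-\eta_{j+1}z_j,\ \ \eta_{j+1}u_j+z_j-1).
$$
It is strongly monotone, and it vanishes at the feasible point
$$
z_j=\frac1{1+\eta_{j+1}^2/\eta_j},\qquad u_j=\frac{\eta_{j+1}}{\eta_j}\,z_j.
$$
This proves necessity. If $z_j\ge2/3$ for all $j$, then $\eta_j\ge2\eta_{j+1}^2$ for all $j$, and the last claim follows by induction from $\eta_k=1$. ∎

In particular, the lexicographic weights $(\tau^2,\tau,1)$ fail at depth three: they give $z_1=1/2$ for every $\tau\ge1$.

Distance estimates for nested problems are usually derived from error bounds such as (2). The second example shows that these cannot give a complexity that is polynomial in the depth.

**Proposition 5.** *There is an absolute constant $\kappa_0$ with the following property. For $k\ge3$, consider the problems with $Y\subseteq[0,1]^{2k}$ that satisfy (A1)–(A3) for some $\varphi$, have $3$-Lipschitz maps, and satisfy (2) with $\kappa=\kappa_0$. A deterministic algorithm that always returns a point at distance less than $1/4$ from $S_k$ needs more than $(2^{k-1}-3)/6$ evaluations on some such problem.*

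*Proof.* Put $m=k-1$ and $\gamma_i=2^{-2^{m-i}}$. The variables are $\alpha,\beta,u_1,v_1,\dots,u_m,v_m\in[0,1]$. Writing $u_0=\alpha-\beta$, define $Y$ by the further constraints
$$
v_i\ge u_{i-1}-\gamma_iu_i,\qquad i=1,\dots,m.
$$
Let $F_1=(f(\alpha),g(\beta),0,\dots,0)$. Here $f$ and $g$ are continuous and piecewise affine, with slopes in $[1,3]$ and zeros $\alpha^*,\beta^*\in(0,1)$. Let $F_{i+1}$ be the gradient of $u_i^2/2+v_i$.

Level one fixes $(\alpha,\beta)=(\alpha^*,\beta^*)$. Level $i+1$ fixes $u_i$ at the minimizer $u_i^*$ of $u^2/2+\ell_i(u)$ and fixes $v_i$ at $\ell_i(u_i^*)$, where $\ell_i(u)=\max\{0,u_{i-1}^*-\gamma_iu\}$. If $u_{i-1}^*=0$, then $u_i^*=0$. If $u_{i-1}^*\ge\gamma_i^2$, then $u_i^*=\gamma_i$. Hence
$$
\alpha^*=\beta^*\ \Rightarrow\ u_m^*=0,\qquad\alpha^*-\beta^*\ge2^{-2^m}\ \Rightarrow\ u_m^*=\tfrac12. \tag{12}
$$

Next we verify (2). Every level minimizes a convex function. At level $i+1$, the excess over the minimum is at least
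$$
\tfrac12(u_i-u_i^*)^2+(v_i-\ell_i(u_i))^2.
$$
A point of $S_{i+1}$ is reached by resetting $(u_i,v_i)$ and raising $v_{i+1}$, if present, by at most $|u_i-u_i^*|$. This moves the point by at most $3|u_i-u_i^*|+v_i-\ell_i(u_i)$. At level one, the excess is at least $\frac12\|(\alpha,\beta)-(\alpha^*,\beta^*)\|^2$, and it suffices to reset $(\alpha,\beta)$ and raise $v_1$ by at most $|\alpha-\alpha^*|+|\beta-\beta^*|$. At every level $j$, the excess is therefore at least $\mu\,\mathrm{dist}(\cdot,S_j)^2$, with $\mu>0$ absolute.

The error bound follows as in [6]. Let $p\in S_{j-1}$, $y=P_{S_{j-1}}(p-F_j(p))$ and $y^*=P_{S_j}(y)$. Convexity and the projection inequality give
$$
\mu\|y-y^*\|^2\le F_j(y)^\top(y-y^*)\le\big(F_j(y)-F_j(p)+p-y\big)^\top(y-y^*)\le4\|p-y\|\,\|y-y^*\|.
$$
So (2) holds with $\kappa_0=1+4/\mu$.

It remains to choose $f$ and $g$ against the algorithm. Keep an open interval $(l,l+d)$, initially $(0,1)$. Outside it, $f=g$ is already defined, with values $-d$ and $d$ at the endpoints. When a queried number lies in the interval, pass to one of
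$$
(l+3d/8,\ l+d/2),\qquad(l+d/2,\ l+5d/8)
$$
that avoids it. Assign the values $-d/8$ and $d/8$ to the new endpoints, and interpolate linearly on the two discarded parts. The new slopes are $7/4$ and $7/3$.

An evaluation of $F_1$ queries two numbers, so $d\ge64^{-N}$ after $N$ evaluations. Complete each of $f$ and $g$ by one more such step, followed by linear interpolation. Choosing the right subinterval for both gives $\alpha^*=\beta^*$. Choosing the right one for $f$ and the left one for $g$ gives $\alpha^*-\beta^*=d/8\ge2^{-6N-3}$.

Both problems agree with all the answers given. If $6N+3\le2^m$, their solutions are at least $1/2$ apart by (12), and the algorithm fails on one of them. ∎

The hard instances have $\varphi=O(2^k)$, so there is no conflict with Theorem 2.

## 6 Conclusions

Nested VIs with monotone piecewise affine maps on a polytope can be solved exactly in time polynomial in the dimension, the depth and the bit size of the coefficients. Only values of the maps and linear minimization over the polytope are needed. Each level depends on the previous solution set and on its dual cone, but the two occurrences share one description, both in dimension (Lemma 2) and in encoding length (inequality (10)). Tikhonov regularization also reaches the solution set at any depth, although it may require doubly exponential weights.

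The bound in Theorem 2 relies on the ellipsoid method and has high degree, and we make no claim of practical efficiency. Two questions remain. The first is whether face splitting can be carried out stably with inexact evaluations. The second is which nonpolyhedral feasible sets admit a similar bound.

## Appendix

The first lemma justifies the facts stated in Section 2.

**Lemma 1.** *Under (A1)–(A3), each $S_j$ is a nonempty polytope, and (2) holds for some $\kappa$.*

*Proof.* Suppose that $S_{j-1}$ is a nonempty polytope. Then $S_j$ is nonempty, convex and compact [8, Corollary 2.2.5 and Theorem 2.3.5]. It is the zero set of the residual $p\mapsto p-P_{S_{j-1}}(p-F_j(p))$ on $S_{j-1}$. This map is piecewise affine, so $S_j$ is a finite union of polytopes. Being convex, it is a polytope.

By Robinson's theorem [20], a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to the inverse of the residual at zero, this gives (2) whenever the residual is small. For the other points, enlarge $\kappa$ using the boundedness of $Y$. ∎

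The next lemma controls the factors in FSA.

**Lemma 2.** *Let $C$ be a minor of a polyhedral cone $K$, and let $E$ be a face of $C$. Then $E$ and $E^\triangle=C^*\cap E^\perp$ are minors of $K$, their ranks add up to the rank of $C$, and $E^\triangle$ spans $E^\perp$. If $C$ is stored as $(K\cap U')+U$ and $U''=\operatorname{span}E$, they are stored as*
$$
E=(K\cap U'')+U,\qquad E^\triangle=(K^*\cap U''^\perp)+U'^\perp.
$$
*The same formulas hold with $K$ and $K^*$ exchanged.*

*Proof.* Since $K^{**}=K$, we may assume $C=A'+\operatorname{span}A$ for faces $A\subseteq A'$ of $K$. Then $C^*=A'^*\cap A^\perp$. Write $E=C\cap\lambda^\perp$ with $\lambda\in C^*$. The set $A''=A'\cap\lambda^\perp$ is a face of $K$ between $A$ and $A'$, and $E=A''+\operatorname{span}A$. Thus $E$ is a minor of rank $\dim A''-\dim A$.

From $A'=K\cap\operatorname{span}A'$ we get $A'^*=K^*+A'^\perp$. Since $A'^\perp\subseteq A''^\perp$,
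$$
E^\triangle=A'^*\cap A''^\perp=(K^*\cap A''^\perp)+A'^\perp.
$$
Because $K$ is polyhedral, the faces $K^*\cap A'^\perp\subseteq K^*\cap A''^\perp$ of $K^*$ span $A'^\perp$ and $A''^\perp$, respectively. Hence $E^\triangle$ is a minor of rank $\dim A'-\dim A''$, and it spans $A''^\perp=E^\perp$. ∎

For a rational subspace $V\subseteq\mathbb R^N$, let the columns of $M$ be a basis of the lattice $V\cap\mathbb Z^N$. The height of $V$ is $h(V)\triangleq\frac12\log_2\det(M^\top M)\ge0$, with $h(\{0\})\triangleq0$. It is invariant under permutations and sign changes of the coordinates.

**Lemma 3.** *Let $V$ and $W$ be rational subspaces.*

*(a) $h(V^\perp)=h(V)$ and $h(V\times W)=h(V)+h(W)$.*

*(b) If $V,W\subseteq\mathbb R^N$, then $h(V\cap W)+h(V+W)\le h(V)+h(W)$.*

*(c) Projecting out coordinates does not increase the height. Repeating $r$ coordinates increases it by at most $r/2$.*

*(d) If $V\subseteq\mathbb R^N$ is spanned by integer vectors of norm at most $2^\psi$, then $h(V)\le N\psi$. The reduced row echelon basis of $V$ has encoding length polynomial in $N$ and $h(V)$.*

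*Proof.* Part (a) is classical, and (b) is the inequality of Schmidt and of Struppeck and Vaaler; see [22, Chapter I] and [24].

For (c), the projection of $V$ has the same height as $V+W$, where $W$ is the coordinate subspace that is removed. Since $h(W)=0$, part (b) applies. Repeating $r$ coordinates amounts to intersecting $V\times\mathbb R^r$ with a subspace of height $r/2$, and (b) applies again.

The first claim in (d) follows from Hadamard's inequality. For the second, the entries of the echelon basis are, up to sign, ratios of maximal subdeterminants of $M$. By the Cauchy–Binet formula, these subdeterminants are integers of absolute value at most $2^{h(V)}$. ∎

A rational polyhedron has *facet complexity* at most $\psi$ if it is described by inequalities of encoding length at most $\psi$ each. It has *vertex complexity* at most $\psi$ if it is generated by points and directions of encoding length at most $\psi$ each.

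*Separation* means confirming that a rational point belongs to the polyhedron, or returning a valid inequality that the point violates. *Optimization* means returning a minimizer of a rational linear function, or a recession direction along which it decreases. We quote the following from [11, Lemma 6.2.4, Theorem 6.4.9 and Section 6.5]. As there, the length of an oracle's answers is assumed to be polynomially bounded, which is the case for all our procedures.

**Lemma 4.** *Consider a nonempty rational polyhedron in $\mathbb R^N$.*

*(a) Its facet and vertex complexities bound each other up to a factor polynomial in $N$.*

*(b) Given a bound $\psi$ on its facet complexity, separation and optimization reduce to each other in deterministic time polynomial in $N$, $\psi$ and the length of the query.*

*(c) Given $\psi$ and either oracle, one can compute its affine hull, a relative interior point and, if it is bounded, a vertex, in deterministic time polynomial in $N$ and $\psi$.*

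The last lemma supplies the cuts in (O2) and (O6). Taking a short descent step in order to obtain a strict cut is also the device used in [1].

**Lemma 5.** *Assume (A1)–(A3). Let $S\subseteq Y$ be a rational polytope, let $x\in S$ and $w$ be rational, and put $\Psi=F_j-w$. With one linear minimization over $S$, two evaluations of $F_j$ and $O(n)$ rational operations, one can either confirm that $x\in\mathrm{SOL}(\Psi,S)$, or find $y\in S$, together with $\Psi(y)$, such that $\Psi(y)^\top(y-x)<0$.*

*Proof.* Let $v$ minimize $\Psi(x)^\top v$ over $S$, and put $\gamma=\Psi(x)^\top(x-v)\ge0$. If $\gamma=0$, then $x$ is a solution. Otherwise take
$$
t=\min\Big\{1,\frac{\gamma}{2L\|v-x\|^2}\Big\},\qquad y=x+t(v-x).
$$
Then $\Psi(y)^\top(y-x)\le t\,(-\gamma+Lt\|v-x\|^2)\le-t\gamma/2<0$. ∎

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
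2. Bianchi, M., Konnov, I.V., Pini, R.: Lexicographic and sequential equilibrium problems. J. Global Optim. **46**, 551–560 (2010)
3. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
4. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
5. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)
6. Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948 (2018)
7. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
8. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
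9. Facchinei, F., Pang, J.S., Scutari, G., Lampariello, L.: VI-constrained hemivariational inequalities: distributed algorithms and power control in ad-hoc networks. Math. Program. **145**, 59–96 (2014)
10. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, 2nd edn. Springer (1993)
12. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. **32**, 146–164 (1985)
13. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
14. Lampariello, L., Neumann, C., Ricci, J.M., Sagratella, S., Stein, O.: An explicit Tikhonov algorithm for nested variational inequalities. Comput. Optim. Appl. **77**, 335–350 (2020)
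15. Lampariello, L., Neumann, C., Ricci, J.M., Sagratella, S., Stein, O.: Equilibrium selection for multi-portfolio optimization. European J. Oper. Res. (2021)
16. Lampariello, L., Priori, G., Sagratella, S.: On the solution of monotone nested variational inequalities. arXiv:2105.13463
17. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
18. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
19. Popov, L.D.: On a one-stage method for solving lexicographic variational inequalities. Russian Math. (Iz. VUZ) **42**(12) (1998)
20. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
21. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. **35**, 369–399 (2025)
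22. Schmidt, W.M.: Diophantine Approximations and Diophantine Equations. Lecture Notes in Mathematics 1467. Springer (1991)
23. Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407
24. Struppeck, T., Vaaler, J.D.: Inequalities for heights of algebraic subspaces and the Thue–Siegel principle. In: Analytic Number Theory, Progress in Mathematics 85, pp. 493–528. Birkhäuser (1990)
25. Sugishita, N., Carvalho, M.: Decision problems in multilevel linear programming. arXiv:2605.04929
26. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. Advances in Neural Information Processing Systems **37** (2024). arXiv:2409.06530
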